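# Learning Multi-Output Single-Index Models at the Minimax Rate through Inverse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-output single-index model, a response in $\mathbb R^k$ has conditional mean $g(Wx)$, where both the matrix $W$ and the Lipschitz, cyclically monotone link $g$ are unknown. For $k=1$, the Isotron learns this model efficiently under every input distribution. For $k\ge2$, which includes multiclass prediction, existing efficient methods restrict the link, lack a guarantee, or return a predictor outside the model at rate about $n^{-1/(k+2)}$. We regard the response as a noisy decision of an agent with unknown objective and constraints, and learn by implicit updates that read one decision at a time. The algorithm runs in polynomial time, returns a member of the model, and has squared error $O(n^{-2/(k+2)})$ under every distribution on the unit ball. The bound has no logarithmic factor and does not depend on the input dimension. We prove that this rate is minimax optimal for every $k\ge2$. For $K\ge3$ classes, the sample complexity is therefore of order $\varepsilon^{-(K+1)/2}$, the square root of the previous bound.

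## 1 Introduction

Multinomial logistic regression and multinomial probit share one form. A linear map turns the input into scores, and the gradient of a convex function turns the scores into a mean response. This second map, the link, is usually chosen for convenience. Learning it together with the scores is a nonconvex problem. For scalar responses, Kalai and Sastry [1] showed that it can nevertheless be solved efficiently under every input distribution.

The extension to vector responses has been pursued since at least 2014 [5, 6, 7]. Even if the scores were known, estimating the link would cost squared error $n^{-2/(k+2)}$. To our knowledge, it has remained open whether an efficient algorithm can attain this rate when the scores are unknown and the input distribution is arbitrary.

We show that it can. Following Dong, Chen and Zeng [9], we treat the data as (signal, noisy decision) pairs from a convex program. We revise the parameter by a projected gradient step on a single observation, which resembles their proximal update. Here the unknown part of the program includes an entire convex function. We eliminate that function by averaging optimality conditions with a doubly stochastic matrix, which is chosen before the decisions involved are read. One noisy decision then gives an unbiased loss for the matrix $W$.

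**Related work.** The Isotron [1] was refined by Kakade et al. [2]. Gollakota et al. [3] and Hu, Tian and Yang [4] connected scalar single-index models to omniprediction and treated misspecification. For vector responses, Agarwal et al. [5] analyze calibrated least squares when the link is strongly monotone and its inverse lies in the span of known basis functions. LegendreTron [6] parameterizes the link by input-convex networks. Bao, Eshraghi and Wang [7] fit a nonparametric cyclically monotone link by an alternating procedure. We know of no finite-sample guarantee for either of these last two procedures.

The best general bound we know comes from multiclass omniprediction. Hu, Tian and Yang [8] use about $\varepsilon^{-(K+1)}$ samples for $K$ classes. Excess matching loss controls squared error, so this corresponds to the rate $n^{-1/(k+2)}$ with $k=K-1$. Their predictor is not a single-index model. It also solves a harder, agnostic problem, for which we claim no improvement.

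The analysis in [9] requires a finite-dimensional parameter and a condition that makes the squared loss convex, and its updates are mixed integer programs. Our update can be written in the same form, with a linear loss.

Several other ingredients have precedents. Removing an unknown function by comparing nearby observations is the pairwise differencing method of econometrics [10]. Shi, Shum and Song [11] use cyclic monotonicity to estimate choice models from first-stage estimates of choice probabilities. Our construction of the objective is an approximate version of those of Afriat [12], Rockafellar [13] and Taylor, Hendrickx and Glineur [14].

**Our contributions.** We give a polynomial-time, distribution-free, proper learner with risk $O(n^{-2/(k+2)})$ (Theorem 3.6). The noise may depend on the input and needs only a bounded conditional second moment. The guarantee also allows for misspecification. We prove a lower bound of the same order that holds for class labels and known scores (Theorem 3.7). A simpler, improper version of the algorithm attains the same rate for cocoercive links that are not gradients (Corollary 3.6.1).

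## 2 Problem setting

### 2.1 Decision making problem

Fix $k\ge2$, $R\ge1$, and a nonempty closed convex subset $\mathcal Y$ of the unit ball of $\mathbb R^k$ onto which we can project. The ball and a simplex are the main examples. Given a signal $x\in\mathbb R^d$, a decision maker solves

$$
\max_{v\in\mathcal Y}\ \langle Wx,v\rangle-\Omega(v). \tag{DMP}
$$

Here $W\in\mathbb R^{k\times d}$, and $\Omega:\mathcal Y\to\mathbb R\cup\{+\infty\}$ is proper, closed and $1$-strongly convex. Infinite values of $\Omega$ encode constraints.

Let $g_\Omega(z)$ be the maximizer when $Wx=z$. By convex duality, the maps $g_\Omega$ are exactly the $1$-Lipschitz gradients of convex functions that take values in $\mathcal Y$. Equivalently, they are the $1$-Lipschitz cyclically monotone maps $\mathbb R^k\to\mathcal Y$ [13]. The multi-output single-index model is thus

$$
\mathcal F=\{x\mapsto g_\Omega(Wx):\ \|W\|_F\le R,\ \Omega\text{ as above}\}.
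$$

Other Lipschitz constants can be absorbed into $R$.

### 2.2 Inverse optimization and statistical setting

The learner receives $n\ge4$ independent copies of a pair $(x,y)$. Write $\mu(x)=\mathbb E[y\mid x]$.

**Assumption 2.1.** Almost surely, $\|x\|\le1$, $\mathbb E[\|y\|^2\mid x]\le1$ and $\mu(x)\in\mathcal Y$.

The risk of a predictor $f$ is $\mathcal R(f)=\mathbb E_x\|f(x)-\mu(x)\|^2$, which is its excess squared loss. A learner is *proper* if it returns a member of $\mathcal F$. Put

$$
\rho_n=\Big(\frac{R^k}{n}\Big)^{2/(k+2)},\qquad
\alpha=\inf_{f\in\mathcal F}\mathbb E\|f(x)-\mu(x)\|.
$$

When the model is correct, $\alpha=0$. Running time counts real arithmetic operations, including rounding, and projections onto $\mathcal Y$. The letters $c,C,C_0$ denote absolute constants.

## 3 Learning the parameters

### 3.1 The loss function

Let $S$ be a set of sample indices. A *coupling* of $S$ is a doubly stochastic matrix $P=(P_{ij})_{i,j\in S}$. For candidate decisions $v=(v_i)_{i\in S}$, define the violation

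$$
V_P(W;v)=\sum_{i,j\in S}P_{ij}\Big[\tfrac12\|v_i-v_j\|^2-\langle Wx_i,v_i-v_j\rangle\Big]. \tag{1}
$$

Write $\mu_i=\mu(x_i)$, and let $V_P(W;\mu)$ be the value at $v_i=\mu_i$. Optimal decisions have no positive violation, whatever $\Omega$ is.

**Lemma 3.1.** Let $f=g_\Omega(W^*\cdot)\in\mathcal F$. For every coupling $P$ of $S$,

$$
V_P(W^*;\mu)\le 6R\sum_{i\in S}\|\mu_i-f(x_i)\|.
$$

Set $\bar x_j=\sum_iP_{ij}x_i$. The part of (1) that depends on $W$ equals

$$
-\sum_{j\in S}\langle v_j,\,W(x_j-\bar x_j)\rangle. \tag{2}
$$

Each term involves only one decision, and involves it linearly. We therefore assign to observation $j$ the loss

$$
l(W;j,P)=-\langle y_j,\,W(x_j-\bar x_j)\rangle. \tag{Loss Function}
$$

### 3.2 Online implicit updates

The algorithm sees all signals, but reads the decisions one at a time in random order. In round $t$, let $S_t$ be the set of unread indices. The algorithm chooses a coupling $P_t$ of $S_t$, reads the decision at a uniformly random $j_t\in S_t$, and sets

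$$
W_{t+1}=\arg\min_{\|W\|_F\le R}\ \tfrac12\|W-W_t\|_F^2+\eta\,l(W;j_t,P_t). \tag{3}
$$

This is the implicit rule of [9, 15]. Our loss is linear, so it reduces to a projection onto a ball.

We use two kinds of coupling.

*Grid couplings.* Partition $\mathbb R^k$ into half-open cubes of side $r/\sqrt k$, and hence of diameter $r$. Group the indices $i\in S$ into cells according to the cube containing $Wx_i$. Set $P_{ij}=1/|I|$ when $i$ and $j$ lie in the same cell $I$, and $P_{ij}=0$ otherwise.

*Guided couplings.* Given preliminary estimates $q_i\in\mathcal Y$ of the $\mu_i$, define

$$
H(v,P)=V_P(W;v)+\sum_{i\in S}\|v_i-q_i\|^2,\qquad v\in\mathcal Y^S.
$$

This function is convex in $v$ and affine in $P$. A *guided pair* is a pair $(v,P)$ such that

$$
H(v,P')\le H(v',P)+1\quad\text{for all }v'\in\mathcal Y^S\text{ and all couplings }P'. \tag{4}
$$

Appendix A.1 computes one in polynomial time. Appendix A.2 turns any $(W,v)$ into an objective $\Omega_{W,v}$ by solving one assignment problem.

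---

**Algorithm 1** Implicit learning of a multi-output single-index model

1. Set $m=\lfloor n/4\rfloor$, $\eta=R/(2\sqrt m)$ and $r=((9R)^k/m)^{1/(k+2)}$. If $r>1$, return any fixed member of $\mathcal F$.
2. Independently and uniformly, draw an ordering $j_1,\dots,j_{4m}$ of $\{1,\dots,4m\}$, a time $\tau\in\{1,\dots,m\}$ and a time $\tau'\in\{2m+1,\dots,3m\}$. Let $S_t=\{j_t,\dots,j_{4m}\}$. Couplings are computed from $S_t$ as an unordered set.
3. **Phase 1.** Set $W_1=0$. For $t=1,\dots,m$, let $P_t$ be the grid coupling for $(S_t,W_t)$, read $y_{j_t}$, and apply (3).
4. **Phase 2.** Read the decisions indexed by $A=\{j_{m+1},\dots,j_{2m}\}$. For $i\in S_{2m+1}$, let $I(i)$ be its cell in round $\tau$, and set
$$
q_i=\operatorname{Proj}_{\mathcal Y}\bigg(\frac{\sum_{j\in A\cap I(i)}y_j}{|A\cap I(i)|+1}\bigg).
$$
5. **Phase 3.** Set $W_{2m+1}=0$. For $t=2m+1,\dots,3m$, compute a guided pair $(v^t,P_t)$ for $(S_t,W_t,q)$, read $y_{j_t}$, and apply (3).
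6. Return $\hat f=g_{\hat\Omega}(\hat W\cdot)$, where $\hat W=W_{\tau'}$ and $\hat\Omega=\Omega_{\hat W,v^{\tau'}}$.

---

**Remark 3.1.** One could substitute $q$ for $\mu$ in (1) and minimize the largest violation. However, the error of $q$ would then enter (2) at first order. In Phase 3, $q$ only selects the coupling, while the update uses an unread decision. As a result, only the squared error of $q$ enters the bound.

**Remark 3.2.** The Isotron update is a sum of terms $y_j(x_j-\bar x_j)$, with averages taken over the blocks of an isotonic regression. It can thus be read as a block coupling chosen from the same labels that are used in the update.

### 3.3 Theoretical analysis

Assumption 2.1 is in force throughout, and all proofs are in the supplementary material. Lemmas 3.2 and 3.3 concern the case $r\le1$. Put

$$
\zeta=\frac{2R}{\sqrt m}+6R\alpha.
$$

The implicit updates keep the average violation small, however the couplings are chosen.

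**Lemma 3.2 (Regret bound).** In each of Phases 1 and 3, summing over the $m$ rounds of the phase,

$$
\mathbb E\ \frac1m\sum_t\frac{V_{P_t}(W_t;\mu)}{|S_t|}\le\zeta.
$$

For grid couplings, a small violation means that $\mu$ varies little within cells. Cell averages are then accurate, even if $W_\tau$ is far from the true matrix.

**Lemma 3.3.** The error $Q=\sum_{i\in S_{2m+1}}\|q_i-\mu_i\|^2$ satisfies $\mathbb E Q/m\le80\zeta+48r^2$.

Next, decisions with small violation under all couplings are nearly optimal for one explicit program.

**Lemma 3.4.** For every $W$ and $v\in\mathcal Y^S$, the function $\Omega=\Omega_{W,v}$ is $1$-strongly convex, and

$$
\sum_{i\in S}\|g_\Omega(Wx_i)-v_i\|^2\le\max_PV_P(W;v).
$$

The last lemma passes from the sample to the population.

**Lemma 3.5.** For $m$ independent signals and $0<\epsilon\le1$,

$$
\mathbb E\sup_{f\in\mathcal F}\Big[\mathcal R(f)-\frac{12}{m}\sum_{i=1}^m\|f(x_i)-\mu_i\|^2\Big]
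\le28\epsilon^2+\frac{16}{m}\Big(\frac{C_0R}{\epsilon}\Big)^k.
$$

**Theorem 3.6 (Risk bound).** Algorithm 1 runs in time polynomial in $n,d,k$ and returns $\hat f\in\mathcal F$ with

$$
\mathbb E\,\mathcal R(\hat f)\le C\Big[\Big(\frac{R^k}{n}\Big)^{2/(k+2)}+R\alpha\Big].
$$

The first two phases use only symmetric couplings, so they do not need the link to be a gradient.

**Corollary 3.6.1.** Suppose that $\mu(x)=g(W^*x)$, where $\|W^*\|_F\le R$ and $g$ is cocoercive:

$$
\langle g(z)-g(z'),z-z'\rangle\ge\|g(z)-g(z')\|^2\quad\text{for all }z,z'.
$$

Then there is a randomized predictor, computable in polynomial time, with expected risk at most $C\rho_n$.

For the lower bound, let $K=k+1$. Let the columns of $U\in\mathbb R^{K\times k}$ be an orthonormal basis of $\mathbf 1^\perp$. Encode class $a$ by $\omega_a=U^\top e_a$, and let $\Delta=\operatorname{conv}\{\omega_1,\dots,\omega_K\}$.

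**Theorem 3.7 (Minimax lower bound).** Let $d\ge k$ and $\mathcal Y\supseteq\Delta$. For every estimator $\tilde f$, there is a distribution satisfying Assumption 2.1, with $\mu\in\mathcal F$ and $y\in\{\omega_1,\dots,\omega_K\}$, such that

$$
\mathbb E\,\mathcal R(\tilde f)\ge cK^{-2}n^{-2/(k+2)}.
$$

This holds even if the estimator knows $W$ and the distribution of $x$.

**Remark 3.3.** (i) When $\alpha=0$, the two theorems match for every fixed $k$ and $R$. An unknown matrix, polynomial running time and properness therefore cost nothing in the rate. We do not claim that the dependence on $R$ is optimal. (ii) If the pairs arrive sequentially, one can rerun Algorithm 1 at powers of two. When $\alpha=0$, summing the risks gives expected cumulative excess loss $O(R^{2k/(k+2)}T^{k/(k+2)})$ over $T$ rounds.

## 4 Applications to learning problems

### 4.1 Learning choice probabilities

Suppose that a label in $\{1,\dots,K\}$, $K\ge3$, has probability vector $p(x)=\nabla G(\Theta x)$. Here $G$ is an unknown convex function whose gradient is $L$-Lipschitz and takes values in the probability simplex. Additive random utility models with Lipschitz choice probabilities have this form, with $G(s)=\mathbb E\max_a(s_a+\xi_a)$. The shocks $\xi$ are independent of $x$, and their joint law may be unknown.

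Since $G(s+t\mathbf 1)=G(s)+t$, the gradient depends only on $U^\top s$. The encoded label therefore has mean $\nabla\psi(Wx)$, where

$$
\psi(z)=L\,G(Uz/L),\qquad W=LU^\top\Theta.
$$

The map $\nabla\psi$ is $1$-Lipschitz. Apply Theorem 3.6 with $\mathcal Y=\Delta$ and $R\ge\max\{1,L\|\Theta\|_F\}$. The probability vector $\hat p=\mathbf 1/K+U\hat f$ satisfies $\mathbb E\|\hat p(x)-p(x)\|^2\le\varepsilon$ once

$$
n\ge R^{K-1}(C/\varepsilon)^{(K+1)/2}.
$$

By Theorem 3.7, the exponent of $\varepsilon$ is optimal over this class of functions $G$. For three classes, the sample size is of order $\varepsilon^{-2}$, compared with about $\varepsilon^{-4}$ through [8].

### 4.2 Learning networks with unknown activations

Let $\mu(x)=D\sigma(Bx+b)$, where $D$ has $k$ rows and full column rank. Each hidden unit may have its own unknown nondecreasing $1$-Lipschitz activation. Put $L=\|D\|_{\rm op}^2$ and

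$$
g(z)=D\sigma(D^\top z/L+b),\qquad W=L(D^+)^\top B.
$$

Then $\mu(x)=g(Wx)$. The map $g$ is the $1$-Lipschitz gradient of a sum $\psi$ of convex ridge functions. Restricting $\psi^*$ to the unit ball does not change the maximizers that already lie in it. Hence $\alpha=0$ when $\mathcal Y$ is the ball and $R\ge\max\{1,\|W\|_F\}$.

For fixed $k$, Theorem 3.6 learns these networks in time polynomial in $d$, $R$ and $1/\varepsilon$, under any inputs and noise allowed by Assumption 2.1. The output belongs to $\mathcal F$ but need not be a network of the same architecture.

## 5 Conclusions and final remarks

Multi-output single-index models can be learned properly and in polynomial time at the rate that would be optimal if the scores were known. The method averages optimality conditions so that the unknown objective cancels, and then updates on one unread decision at a time. The analysis uses the random order of the observations. We leave open whether the same rate is efficiently attainable against adversarial signals, and what the best dependence on $R$ is.

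## References

[1] A. T. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.

[2] S. Kakade, A. T. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[3] A. Gollakota, P. Gopalan, A. Klivans and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS, 2023.

[4] L. Hu, K. Tian and C. Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.

[5] A. Agarwal, S. Kakade, N. Karampatziakis, L. Song and G. Valiant. Least squares revisited: Scalable approaches for multi-class prediction. ICML, 2014.

[6] K. Lam, C. Walder, S. Penev and R. Nock. LegendreTron: Uprising proper multiclass loss learning. ICML, 2023.

[7] H. Bao, A. Eshraghi and Y. Wang. Brenier isotonic regression. arXiv:2603.10452, 2026.

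[8] L. Hu, K. Tian and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. 2026.

[9] C. Dong, Y. Chen and B. Zeng. Generalized inverse optimization through online learning. NeurIPS, 2018.

[10] H. Ahn, H. Ichimura, J. Powell and P. Ruud. Simple estimators for invertible index models. Journal of Business & Economic Statistics, 2018.

[11] X. Shi, M. Shum and W. Song. Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. Econometrica, 2018.

[12] S. Afriat. The construction of utility functions from expenditure data. International Economic Review, 1967.

[13] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. Pacific Journal of Mathematics, 1966.

[14] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.

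[15] B. Kulis and P. Bartlett. Implicit online learning. ICML, 2010.

[16] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. Games and Economic Behavior, 1999.

[17] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[18] J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. Annals of Statistics, 2021.

# Supplementary material

## A Omitted mathematical reformulations

### A.1 Computing a guided pair

We play a no-regret method against best responses, as in [16]. Let $s=|S|$. The gradient of $H$ in $v_i$ is

$$
\sum_j(P_{ij}+P_{ji})(v_i-v_j)-W(x_i-\bar x_i)+2(v_i-q_i).
$$

Its norm is at most $8+2R\le10R$. Thus $H(\cdot,P)$ is $10R\sqrt s$-Lipschitz on $\mathcal Y^S$, a set of diameter at most $2\sqrt s$.

Run $N=\lceil400R^2s^2\rceil$ steps of projected online gradient descent in $v$. At step $u$, use the loss $H(\cdot,P^u)$, where $P^u$ maximizes $H(v^u,\cdot)$. Finding $P^u$ is an assignment problem. With step size $1/(5R\sqrt N)$, the average regret is at most $20Rs/\sqrt N\le1$. The averages $\bar v,\bar P$ then satisfy, for all $v',P'$,

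$$
H(\bar v,P')\le\frac1N\sum_uH(v^u,P^u)\le\frac1N\sum_uH(v',P^u)+1=H(v',\bar P)+1.
$$

This is (4).

### A.2 Constructing the objective

Given $(W,v)$, put $z_i=Wx_i$ and

$$
C_{ij}=\tfrac12\|v_j-v_i\|^2+\langle z_i,v_j-v_i\rangle.
$$

Maximizing $V_P(W;v)=\sum_{ij}P_{ij}C_{ij}$ over couplings is an assignment problem. An optimal dual solution consists of numbers $a_i,b_i$ with

$$
a_i+b_j\ge C_{ij}\ \text{ for all }i,j,\qquad \sum_i(a_i+b_i)=\max_PV_P(W;v). \tag{5}
$$

Define

$$
\Omega_{W,v}(u)=\max_{i\in S}\Big\{\tfrac12\|u-v_i\|^2+\langle z_i,u-v_i\rangle-a_i\Big\},\qquad u\in\mathcal Y. \tag{6}
$$

This is $\frac12\|u\|^2$ plus a maximum of affine functions. Evaluating the learned predictor is therefore a convex program, and it is a quadratic program when $\mathcal Y$ is a polytope.

## B Omitted proofs

### B.1 Proof of Lemma 3.1

Put $f_i=f(x_i)$. The function $\Omega-\langle W^*x_i,\cdot\rangle$ is $1$-strongly convex and is minimized at $f_i$. Hence

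$$
\tfrac12\|f_i-f_j\|^2-\langle W^*x_i,f_i-f_j\rangle\le\Omega(f_j)-\Omega(f_i).
$$

Multiply by $P_{ij}$ and sum. The right side vanishes because $P$ is doubly stochastic, so $V_P(W^*;(f_i))\le0$.

Now replace each $f_i$ by $\mu_i$, and write $\delta_i=\|\mu_i-f_i\|$. All these vectors lie in the unit ball, so

$$
\tfrac12\|\mu_i-\mu_j\|^2-\tfrac12\|f_i-f_j\|^2\le2(\delta_i+\delta_j).
$$

The quadratic part of (1) therefore increases by at most $4\sum_i\delta_i$. By (2), the linear part increases by at most $2R\sum_i\delta_i$. Finally, $4+2R\le6R$. ∎

### B.2 Proof of Lemma 3.2

Fix $f=g_\Omega(W^*\cdot)\in\mathcal F$, and write $l_t=l(\cdot\,;j_t,P_t)$. Strong convexity of the objective in (3) gives

$$
\eta\big(l_t(W_{t+1})-l_t(W^*)\big)\le\tfrac12\|W^*-W_t\|_F^2-\tfrac12\|W^*-W_{t+1}\|_F^2-\tfrac12\|W_{t+1}-W_t\|_F^2.
$$

Since $l_t$ is $2\|y_{j_t}\|$-Lipschitz,

$$
\eta\big(l_t(W_t)-l_t(W_{t+1})\big)\le\tfrac12\|W_{t+1}-W_t\|_F^2+2\eta^2\|y_{j_t}\|^2.
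$$

Add these inequalities and sum over the phase, which starts at $W=0$. This gives

$$
\mathbb E\sum_t\big(l_t(W_t)-l_t(W^*)\big)\le\frac{R^2}{2\eta}+2\eta m=2R\sqrt m. \tag{7}
$$

Let $\mathcal H_t$ be generated by all signals, by $\tau$, and by $(j_u,y_{j_u})$ for $u<t$. Then $S_t$, $W_t$ and $P_t$ are $\mathcal H_t$-measurable. Given $\mathcal H_t$, the index $j_t$ is uniform on $S_t$. The ordering is independent of the data, and the decisions are independent given the signals, so $\mathbb E[y_j\mid\mathcal H_t,j_t=j]=\mu_j$. By (2),

$$
\mathbb E\big[l_t(W_t)-l_t(W^*)\mid\mathcal H_t\big]=\frac{V_{P_t}(W_t;\mu)-V_{P_t}(W^*;\mu)}{|S_t|}. \tag{8}
$$

The set $S_t$ is independent of the signals. Lemma 3.1 therefore gives

$$
\mathbb E\,\frac{V_{P_t}(W^*;\mu)}{|S_t|}\le6R\,\mathbb E\|\mu(x)-f(x)\|.
$$

Combine this with (7) and (8), and take the infimum over $f$. ∎

### B.3 Proof of Lemma 3.3

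*Number of cells.* A cube that meets the ball of radius $R$ lies in the ball of radius $2R$. The unit ball has volume at most $(2\pi e/k)^{k/2}$. The number of cells is therefore at most

$$
\big(2\sqrt{2\pi e}\,R/r\big)^k\le M:=(9R/r)^k=mr^2.
$$

*Variation within cells.* In round $t\le m$, let $\nu_I$ and $\bar z_I$ be the averages of $\mu_i$ and $W_tx_i$ over a cell $I$. Put $E_t=\sum_I\sum_{i\in I}\|\mu_i-\nu_I\|^2$. Expanding (1) for the grid coupling gives

$$
V_{P_t}(W_t;\mu)=E_t-\sum_I\sum_{i\in I}\langle W_tx_i-\bar z_I,\ \mu_i-\nu_I\rangle\ge\tfrac12E_t-\tfrac12|S_t|r^2,
$$

because $\|W_tx_i-\bar z_I\|\le r$. The iterates of Phase 1 do not depend on $\tau$. Lemma 3.2 thus gives $\mathbb E[E_\tau/|S_\tau|]\le2\zeta+r^2$, and hence

$$
\mathbb EE_\tau\le4m(2\zeta+r^2). \tag{9}
$$

*Cell averages.* Condition on the signals, on $\tau$, and on everything read in Phase 1. Use the cells of round $\tau$, and put $e_i=\mu_i-\nu_{I(i)}$. The set $A$ is a uniform $m$-subset of the $3m$ indices in $S_{m+1}$.

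Fix $A$ and $i\in S_{m+1}\setminus A$. Write $I=I(i)$ and $a=|A\cap I|$, and let $\tilde q_i$ be $q_i$ before projection. Then

$$
\tilde q_i-\nu_I=\frac{\sum_{j\in A\cap I}\big(e_j+(y_j-\mu_j)\big)-\nu_I}{a+1}.
$$

The terms $y_j-\mu_j$ are independent and centered, with second moments at most $1$. Also $\|\nu_I\|\le1$. Averaging over the decisions in $A$ gives

$$
\mathbb E\|\tilde q_i-\nu_I\|^2
\le\frac{2a\sum_{j\in A\cap I}\|e_j\|^2+2+a}{(a+1)^2}
\le\frac{2+2\sum_{j\in A\cap I}\|e_j\|^2}{a+1}.
$$

Now let $i$ be uniform among the $2m$ indices of $S_{m+1}\setminus A$, and put $A'=A\cup\{i\}$. Given $A'$, the index $i$ is uniform on $A'$. Therefore

$$
\mathbb E\sum_{i\in S_{2m+1}}\|\tilde q_i-\nu_{I(i)}\|^2
\le\frac{2m}{m+1}\,\mathbb E\sum_{i\in A'}\frac{2+2\sum_{j\in A'\cap I(i)}\|e_j\|^2}{|A'\cap I(i)|}
\le4M+4E_\tau.
$$

The last step groups the sum by cells.

Projection onto $\mathcal Y$ cannot increase the distance to $\mu_i\in\mathcal Y$. Hence $\|q_i-\mu_i\|^2\le2\|\tilde q_i-\nu_{I(i)}\|^2+2\|e_i\|^2$. Removing the conditioning gives $\mathbb EQ\le8M+10\,\mathbb EE_\tau$. The claim follows from (9) and $M=mr^2$. ∎

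### B.4 Proof of Lemma 3.4

Strong convexity follows from (6). Let $u_i=g_\Omega(z_i)$. By (5), $\Omega(v_i)=\max_j(C_{ji}-a_j)\le b_i$. Using first the optimality of $u_i$ and then the $i$th term of (6), we get

$$
\begin{aligned}
b_i-\langle z_i,v_i\rangle
&\ge\Omega(v_i)-\langle z_i,v_i\rangle\\
&\ge\Omega(u_i)-\langle z_i,u_i\rangle+\tfrac12\|u_i-v_i\|^2\\
&\ge-a_i-\langle z_i,v_i\rangle+\|u_i-v_i\|^2.
\end{aligned}
$$

Thus $\|u_i-v_i\|^2\le a_i+b_i$. Sum over $i$ and apply (5). ∎

### B.5 Proof of Lemma 3.5

*Covering numbers.* Fix any $N$ signals in the unit ball. We claim that $\mathcal F$ has an $\epsilon$-cover in their empirical $L^2$ metric, with centers in $\mathcal F$, whose size $\mathcal N$ satisfies

$$
\log\mathcal N\le(C_0R/\epsilon)^k. \tag{10}
$$

Put $\delta=\epsilon/5$. We first cover the matrices. Sudakov's inequality states that a $\delta$-separated subset of a set of Gaussian width $w$ has log-cardinality at most $Cw^2/\delta^2$. For independent standard Gaussian vectors $\gamma_i\in\mathbb R^k$, the set $\{(Wx_i)_i/\sqrt N:\|W\|_F\le R\}$ has width

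$$
\frac R{\sqrt N}\,\mathbb E\Big\|\sum_i\gamma_ix_i^\top\Big\|_F\le R\sqrt k.
$$

So the matrices have a $\delta$-cover of log-size at most $CkR^2/\delta^2$.

For the links we use the classical Kolmogorov–Tikhomirov count. Take maximal $\delta$-separated sets $Z$ in the ball of radius $R$ and $Y$ in the unit ball. Then $|Z|\le(3R/\delta)^k$ and $|Y|\le(3/\delta)^k$. Joining points of $Z$ at distance at most $2\delta$ gives a connected graph. Fix a rooted spanning tree of it.

Encode a link by rounding its values on $Z$ to $Y$. The rounded value at a child is within $4\delta$ of that at its parent, which leaves at most $9^k$ choices. There are thus at most $|Y|\,9^{k|Z|}$ codes. Two links with the same code differ by at most $4\delta$ on the ball of radius $R$.

Choose one link per code and combine it with each matrix in the cover. Since links are $1$-Lipschitz, this gives a $5\delta$-cover of $\mathcal F$. The bounds $2\le k\le2^k$ and $R/\epsilon\ge1$ now give (10).

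*Symmetrization.* We use an offset argument in the style of [17]. Let $\phi_f=\|f-\mu\|^2\in[0,4]$. Let $\mathbb P_m$ and $\mathbb P_m'$ denote averages over the sample and over an independent copy of it. By Jensen's inequality, the quantity to be bounded is at most

$$
\mathbb E\sup_f\big(\mathbb P_m'\phi_f-12\,\mathbb P_m\phi_f\big).
$$

Condition on the unordered pairs $\{x_i,x_i'\}$, and take the cover (10) for these $2m$ points. If $f_0$ is the center for $f$, then $\|f-f_0\|^2$ has average at most $2\epsilon^2$ on each half. Hence

$$
\mathbb P_m'\phi_f\le2\mathbb P_m'\phi_{f_0}+4\epsilon^2,\qquad
\mathbb P_m\phi_f\ge\tfrac12\mathbb P_m\phi_{f_0}-2\epsilon^2.
$$

It follows that

$$
\mathbb P_m'\phi_f-12\,\mathbb P_m\phi_f\le2\big(\mathbb P_m'\phi_{f_0}-3\mathbb P_m\phi_{f_0}\big)+28\epsilon^2. \tag{11}
$$

Let $a_i,b_i\in[0,4]$ be the values of $\phi_{f_0}$ on the $i$th pair. The orientations of the pairs are independent uniform signs $s_i$, and

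$$
X_{f_0}:=m\big(\mathbb P_m'\phi_{f_0}-3\mathbb P_m\phi_{f_0}\big)=\sum_i\big[2s_i(a_i-b_i)-(a_i+b_i)\big].
$$

Since $\cosh u\le e^{u^2/2}$ and $(a_i-b_i)^2\le4(a_i+b_i)$, we have $\mathbb E\exp(X_{f_0}/8)\le1$. Therefore $\mathbb E\max_{f_0}X_{f_0}\le8\log\mathcal N$. Substituting this and (10) into (11) proves the lemma. ∎

### B.6 Proof of Theorem 3.6

Since $m\ge n/7$, we have $r^2\le C\rho_n$. Every member of $\mathcal F$ has risk at most $4$, which settles the case $r>1$.

Suppose that $r\le1$. Then $R\le n$, so Appendix A gives the claimed running time. Since $k\ge2$ and $R\ge1$, both $R/\sqrt m$ and $1/m$ are at most $r^2$. In particular, $\zeta\le2r^2+6R\alpha$.

For a round $t$ of Phase 3, let $f_t\in\mathcal F$ be the predictor built from $(W_t,v^t)$. Apply (4) with $v'=(\mu_i)_{i\in S_t}$:

$$
\max_PV_P(W_t;v^t)+\sum_{i\in S_t}\|v_i^t-q_i\|^2\le V_{P_t}(W_t;\mu)+Q+1.
$$

Split $f_t(x_i)-\mu_i$ into the three terms $f_t(x_i)-v_i^t$, $v_i^t-q_i$ and $q_i-\mu_i$. Lemma 3.4 then yields

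$$
\sum_{i\in S_t}\|f_t(x_i)-\mu_i\|^2\le3V_{P_t}(W_t;\mu)+6Q+3.
$$

Let $J=S_{3m+1}$. We have $|J|=m$, $J\subseteq S_t$ and $m\le|S_t|\le2m$. Therefore

$$
\frac1m\sum_{i\in J}\|f_t(x_i)-\mu_i\|^2
\le\frac2{|S_t|}\sum_{i\in S_t}\|f_t(x_i)-\mu_i\|^2
\le\frac{6V_{P_t}(W_t;\mu)}{|S_t|}+\frac{12Q+6}{m}.
$$

Average over $\tau'$ and apply Lemmas 3.2 and 3.3:

$$
\mathbb E\,\frac1m\sum_{i\in J}\|\hat f(x_i)-\mu_i\|^2\le6\zeta+12(80\zeta+48r^2)+\frac6m\le C(\rho_n+R\alpha). \tag{12}
$$

The set $J$ is independent of the data, so its signals form an i.i.d. sample. Lemma 3.5 is uniform over $\mathcal F$, and hence applies although $\hat f$ depends on these signals. Take $\epsilon=((C_0R)^k/m)^{1/(k+2)}$, so that $\epsilon^2\le C\rho_n$. If $\epsilon>1$, the trivial risk bound suffices. Otherwise, $\mathbb E\mathcal R(\hat f)$ is at most $12$ times the left side of (12), plus $44\epsilon^2$. ∎

### B.7 Proof of Corollary 3.6.1

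As before, we may assume $r\le1$. For a symmetric coupling, cocoercivity gives

$$
V_P(W^*;\mu)=\tfrac12\sum_{i,j}P_{ij}\Big[\|\mu_i-\mu_j\|^2-\langle W^*(x_i-x_j),\mu_i-\mu_j\rangle\Big]\le0.
$$

Grid couplings are symmetric. Using this inequality in place of Lemma 3.1, the Phase 1 part of Lemma 3.2 and all of Lemma 3.3 hold with $\zeta=2R/\sqrt m$.

To predict at a new signal, draw the ordering and a uniform index $i\in S_{2m+1}$. Place the new signal at index $i$, and fill the other indices with training pairs. Run Phases 1 and 2, which never read $y_i$, and output $q_i$. The signals, the ordering and the decisions read have the same joint law as in Algorithm 1. Given all of them, $i$ is uniform on $S_{2m+1}$. The expected risk is therefore $\mathbb EQ/(2m)\le C\rho_n$. ∎

### B.8 Proof of Theorem 3.7

We perturb a quadratic potential by small bumps, as is done for transport maps in [18], and apply Assouad's argument.

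*Labels.* For $\|v\|\le1/K$, the vector $p(v)=\mathbf 1/K+Uv$ is a probability vector, and $\sum_ap_a(v)\omega_a=v$. Thus $\Delta$ contains the ball of radius $1/K$. If $\|v\|,\|v'\|\le1/(2K)$, then all entries of $p(v')$ are at least $1/(2K)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$
\mathrm{KL}\big(p(v)\,\|\,p(v')\big)\le2K\|v-v'\|^2. \tag{13}
$$

*Links.* Let $\psi_0(z)=\max_{v\in\Delta}\{\langle z,v\rangle-\|v\|^2\}$. Its gradient is $\operatorname{Proj}_\Delta(z/2)$, which equals $z/2$ for $\|z\|\le2/K$. Define

$$
\beta(u)=c_0u_1(1-\|u\|^2)_+^3,\qquad c_0=1/84.
$$

This function is $C^2$ and is supported in the unit ball. Direct differentiation gives $\|\nabla\beta\|\le1/2$, $\|\nabla^2\beta\|_{\rm op}\le1/2$ and $\nabla\beta(0)=c_0e_1$.

Set $h=n^{-1/(k+2)}/(4K)$. Let $z_1,\dots,z_M$ be a maximal $2h$-separated set in the ball of radius $1/(2K)$. Comparing volumes gives $M\ge n^{k/(k+2)}$. For $s\in\{-1,1\}^M$, put

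$$
\psi_s(z)=\psi_0(z)+h^2\sum_{j=1}^Ms_j\,\beta\Big(\frac{z-z_j}{h}\Big).
$$

The supports of the bumps have disjoint interiors and lie in the ball of radius $3/(4K)$. Outside that ball, $\psi_s=\psi_0$. On the open ball of radius $2/K$, we have $0\preceq\nabla^2\psi_s\preceq I$. Convexity is a local property, so both $\psi_s$ and $\frac12\|\cdot\|^2-\psi_s$ are convex. Moreover, on the ball of radius $3/(4K)$,

$$
\|\nabla\psi_s\|\le\frac3{8K}+\frac h2\le\frac1{2K}.
$$

Hence $\nabla\psi_s$ is a $1$-Lipschitz gradient of a convex function, with values in $\Delta$.

*Testing.* Take $W=I_k/\sqrt k$, and let $x$ be uniform on the points $x^{(j)}=\sqrt k\,z_j$. Pad with zeros if $d>k$. Draw the label from $p(\nabla\psi_s(Wx))$. Then Assumption 2.1 holds, $\mu\in\mathcal F$, and

$$
\mu(x^{(j)})=z_j/2+s_jc_0he_1.
$$

By (13), the sample laws for two sign vectors that differ in one coordinate have divergence at most

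$$
\frac nM\cdot2K(2c_0h)^2\le\frac{2Knh^2}{M}\le\frac1{8K}.
$$

By Pinsker's inequality, their total variation distance is at most $1/4$. When $s$ is uniform, every guess of $s_j$ therefore errs with probability at least $3/8$.

Guess $s_j$ by the sign of $\langle\tilde f(x^{(j)})-z_j/2,e_1\rangle$. A wrong guess implies squared error at least $c_0^2h^2$ at $x^{(j)}$. Averaging over $j$ and $s$, the risk is at least

$$
\tfrac38c_0^2h^2=cK^{-2}n^{-2/(k+2)}.
$$

The same bound then holds for some fixed $s$. ∎
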